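\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}

\title{Stabilization of Linear Switched Systems with Long Input Delay: Exact Compensation When the Dwell Time Exceeds the Delay and Optimal Order of the Mode Tolerance Otherwise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear switched systems with a constant input delay $D$ and a known minimum dwell time $\tau_d$, for which the controller observes the state and the current mode but not the future switching. The average predictor feedback of Katsanikakis and Bekiaris-Liberis is guaranteed to stabilize such systems when the modes and the nominal gains are close to each other and the dwell time is large. We show that for $\tau_d>D$ no closeness is needed: the delayed system is stabilizable at a given exponential rate if and only if the delay-free system is. For any stabilizing mode-dependent gains, an explicit predictor feedback reproduces the delay-free state at every switching instant and is input-to-state stabilizing. The equivalence can fail whenever $\tau_d\le D$. In that regime we determine the largest radius around a stabilizable pair $(\bar A,\bar B)$ within which every finite family of modes is stabilizable by a causal controller, up to factors independent of $D$ and $\tau_d$. The average predictor feedback attains this order, with no condition on the dwell time, when the spectral abscissa of $\bar A$ is nonzero. When it is zero, the order contains a logarithmic factor, which a predictor of the current mode attains as $\tau_d$ approaches $D$. The impossibility proofs rely on combinations of closed-loop solutions from which the input cancels.
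\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation for Studying the Limits of Delay Compensation Under Switching}
Mode changes and actuation delays occur together in vehicle control, water distribution, and power systems; see \cite{KB} and the references there. For a plant with one mode, predictor feedback removes the effect of any constant input delay on the decay rate \cite{MO,Artstein}. For a switched plant, the state one delay ahead depends on switchings that have not happened yet. This raises two questions. When can the delay still be compensated completely? When it cannot, how different may the modes be?

\subsection{Literature Related to Switched Systems with Input Delay}
The closest work is \cite{KB}, together with its conference predecessors \cite{TDS,ECC}. These papers predict with an average system, or average the predictors of the modes, and prove exponential stability when the modes are sufficiently close. Exact predictors are available if the future switching is known \cite{Lin} or is determined by the state \cite{State}. The Lyapunov and trajectory-based analyses in \cite{Vu,Mazenc} give sufficient conditions that restrict the delay, the switching rate, or the variation of the parameters. Non-conservative stabilizability results for switched systems are obtained in \cite{Convex,Memory}, in discrete time and without input delay.

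Several of our tools have precedents. Steering with a Gramian is classical \cite{Sontag}. The idea of overcoming a delay during the remainder of a dwell interval is familiar from work on delayed detection of the mode, such as \cite{XW}. Small-gain estimates in weighted supremum norms were applied to predictor feedback in \cite{KK1}. The growth with the delay of the sensitivity to uncertain parameters was quantified, for particular discrete-time predictor laws, in \cite{KK2}. Our scalar example is a relative of the zero-error control capacity of \cite{RS}.

\subsection{Contributions to Input Delay Compensation for Switched Systems}
The answers depend on whether the minimum dwell time $\tau_d$ exceeds the delay $D$.

(i) For $\tau_d>D$, the delayed and the delay-free systems admit exactly the same decay rates (Theorem~\ref{th2}). The modes need not be close or controllable. Given mode-dependent gains that stabilize the delay-free system, an explicit feedback preserves their decay rate and gives input-to-state stability (Theorem~\ref{th1}). The reason is that the inputs issued before a switching can displace the state only within the controllable subspace of the new mode, so the displacement can be undone before the next switching. The threshold $D$ cannot be lowered.

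(ii) For $\tau_d\le D$, we find matching upper and lower bounds, up to constant factors, for the largest radius around a stabilizable pair within which all finite families of modes are stabilizable (Theorem~\ref{th4}). The upper bound applies to all causal controllers, including nonlinear ones with unlimited memory. One ingredient of the lower bound is a sharper analysis of the controller of \cite{KB}, valid for every dwell time (Theorem~\ref{th3}).

\subsection{Relation to Papers \cite{KB}, \cite{TDS}}\label{relation}
Theorem~1 of \cite{KB} assumes that all $A_i,B_i,K_i$ are within $\epsilon^\star$ of fixed matrices $\bar A,\bar B,\bar K$, and that $\tau_d>\tau_d^\star$. Its proof gives $\tau_d^\star=(\ln\mu)/\beta$, where, by the definitions in \cite[Lemma~6]{KB},
\begin{equation}
\mu\ge\max\Big\{e^D,\frac{\max_i\lambda_{\max}(S_i)}{\min_i\lambda_{\min}(S_i)}\Big\},\qquad
\beta\le\min\Big\{1,\min_i\frac{\lambda_{\min}(Q_i)}{\lambda_{\max}(S_i)}\Big\}.
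\end{equation}
Here $S_i,Q_i>0$ satisfy the Lyapunov equation of $A_i+B_iK_i$. Hence $\tau_d>\tau_d^\star$ implies both $\tau_d>D$ and the classical dwell time condition for the delay-free closed loop \cite[Section~3.2]{Liberzon}. Theorem~\ref{th1} therefore covers every system certified by that proof, and it has no condition involving $\epsilon^\star$.

The case $\tau_d\le D$ is not reached by the estimates of \cite{KB}. It is covered in \cite{TDS}, for a controller that makes no use of the dwell time. In both papers the tolerance is $O(e^{-(|\bar A|+1/2)D})$ as $D\to\infty$. For every $\bar A$, this is exponentially smaller than the tolerance in Theorem~\ref{th3}. Both papers also describe closeness of the modes as unavoidable. Our results prove this in the worst case when $\tau_d\le D$, and show that it can be avoided when $\tau_d>D$.

\subsection{Organization of the Results}
Section~\ref{sec2} defines the problem and the control laws. Section~\ref{sec3} states the four theorems and then proves them. Section~\ref{sec4} treats two examples, and Section~\ref{sec5} lists what remains open.

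\section{Problem Formulation and Control Design}\label{sec2}

\subsection{Switched Linear Systems with Input Delay}
The plant is
\begin{equation}\label{sys}
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),
\end{equation}
with $X\in\mathbb R^n$, $U\in\mathbb R^m$, $D>0$, and initial data $X_0\in\mathbb R^n$, $U_0\in L^2[-D,0]$. For $\tau_d\ge0$, let $\mathcal S(\tau_d)$ be the set of right-continuous, piecewise constant signals $\sigma:[0,\infty)\to\{1,\dots,p\}$ whose switching instants $t_1<t_2<\cdots$ do not accumulate and satisfy
\begin{equation}
t_{k+1}-t_k\ge\tau_d,\qquad k\ge0,\qquad t_0=0 .
\end{equation}
If $t_k$ is the last instant, we set $t_{k+1}=\infty$. No maximum dwell time is assumed. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and
\begin{equation}
\Omega(t)=|X(t)|+\|U\|_{L^2[t-D,t]} .
\end{equation}

A \emph{causal controller} is any map $(X_0,U_0,\sigma)\mapsto U\in L^2_{\rm loc}[0,\infty)$ such that, for fixed initial data, signals that agree on $[0,t)$ produce inputs that agree almost everywhere on $[0,t)$. Every well-posed deterministic feedback of the present and past states and modes defines such a map. System \eqref{sys} is \emph{stabilizable on $\mathcal S(\tau_d)$ at rate $\xi>0$} if there are a causal controller and a constant $\rho$ such that
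\begin{equation}\label{ues}
\Omega(t)\le\rho e^{-\xi t}\Omega(0),\qquad t\ge0,
\end{equation}
for all initial data and all $\sigma\in\mathcal S(\tau_d)$. This is the stability estimate of \cite{KB}. The system is \emph{stabilizable} if this holds for some $\xi>0$. For the delay-free system
\begin{equation}\label{free}
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t)
\end{equation}
we use the same definitions, with causal maps $(x(0),\sigma)\mapsto u$ and the estimate
\begin{equation}\label{uesfree}
|x(t)|+\|u\|_{L^2[t,t+1]}\le\rho e^{-\xi t}|x(0)| .
\end{equation}

\subsection{Predictor-Based Design via Correction of the Current-Mode Predictor}
Let $t\in[t_k,t_{k+1})$ and $i=\sigma(t)$. The \emph{current-mode predictor} is
\begin{equation}\label{P}
P(t)=e^{A_iD}X(t)+\int_{t-D}^te^{A_i(t-\theta)}B_iU(\theta)\,d\theta .
\end{equation}
It equals $X(t+D)$ if there is no switching in $(t,t+D)$. Whether or not there is one, differentiation gives
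\begin{equation}\label{Pdot}
\dot P(t)=A_iP(t)+B_iU(t)\quad\text{for almost all }t\in[t_k,t_{k+1}).
\end{equation}
Given gains $K_i$ and $h>0$, define
\begin{equation}
H_i=A_i+B_iK_i,\quad
G_i=\int_0^he^{-H_is}B_iB_i^\top e^{-H_i^\top s}ds,\quad
C_i(s)=\begin{cases}-B_i^\top e^{-H_i^\top s}G_i^+,&0\le s<h,\\0,&s\ge h,\end{cases}
\end{equation}
where $G_i^+$ is the Moore--Penrose inverse. The control law is
\begin{equation}\label{Uc}
U(t)=K_iP(t)+C_i(t-t_k)\big(P(t_k)-e^{H_iD}X(t_k)\big),\qquad t\in[t_k,t_{k+1}).
\end{equation}
The second term acts for $h$ time units after each switching. It moves the predicted state onto the trajectory that the delay-free closed loop would follow from $X(t_k)$.

\subsection{Predictor-Based Designs for Short Dwell Time}
Fix $\bar A,\bar B,\bar K$ such that $\bar H=\bar A+\bar B\bar K$ is Hurwitz, and set
\begin{equation}\label{eps}
\epsilon=\max_i\max\{|A_i-\bar A|,|B_i-\bar B|\}.
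\end{equation}
For $t\in[t_k,t_{k+1})$, let $\tau=\tau(t)=\min\{D,\max\{0,t_k+\tau_d-t\}\}$. The mode $i=\sigma(t)$ persists on $[t,t+\tau)$, so
\[
X(t+\tau)=e^{A_i\tau}X(t)+\int_{t-D}^{t-D+\tau}e^{A_i(t-D+\tau-\theta)}B_iU(\theta)\,d\theta
\]
is known at time $t$. The average predictor feedback of \cite{KB} is
\begin{equation}\label{Uavg}
U(t)=\bar K\Big(e^{\bar A(D-\tau)}X(t+\tau)+\int_{t-D+\tau}^te^{\bar A(t-\theta)}\bar BU(\theta)\,d\theta\Big).
\end{equation}
When $\tau_d$ is close to $D$ we also use
\begin{equation}\label{Ucur}
U(t)=\bar KP(t).
\end{equation}
Between switchings, each of \eqref{Uc}, \eqref{Uavg}, \eqref{Ucur} forms with \eqref{sys} a linear Volterra equation with a locally bounded kernel. Each closed loop thus has a unique solution, and $U$ is locally bounded on $[0,\infty)$.

\section{Stability Analysis}\label{sec3}

\subsection{Stability Under \eqref{Uc} and Stabilizability for $\tau_d>D$}

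\begin{theorem}\label{th1}
Let $\tau_d>D$ and $0<h\le\tau_d-D$. Suppose that, for some $M,\xi>0$, the transition matrix $\Phi_\sigma$ of $\dot x=H_{\sigma(t)}x$ satisfies
\begin{equation}\label{nominal}
|\Phi_\sigma(t,0)|\le Me^{-\xi t},\qquad t\ge0,\quad\sigma\in\mathcal S(\tau_d).
\end{equation}
Then there is $\rho$ such that, for all $\sigma\in\mathcal S(\tau_d)$ and all initial data, the closed loop \eqref{sys}, \eqref{Uc} satisfies \eqref{ues} with the same $\xi$, and
\begin{equation}\label{exact}
X(t)=\Phi_\sigma(t,0)X_0,\qquad t_k+D+h\le t\le t_{k+1},\quad k\ge0 .
\end{equation}
If a measurable, locally bounded disturbance $d(t)$ is added to the right-hand side of \eqref{sys}, then
\begin{equation}\label{iss}
\Omega(t)\le\rho e^{-\xi t}\Omega(0)+\rho\sup_{0\le s\le t}|d(s)| .
\end{equation}
\end{theorem}

Condition \eqref{nominal} does not involve the delay. If all pairs $(A_i,B_i)$ are controllable, gains satisfying it exist for every $\tau_d>0$, by the squashing lemma of \cite{PM}. The constant $\rho$ depends on $D$ and $h$, and may be large when $h$ is small. The next result allows arbitrary delay-free controllers in place of the gains $K_i$, which makes the condition necessary as well.

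\begin{theorem}\label{th2}
Let $\tau_d>D$ and $\xi>0$. System \eqref{sys} is stabilizable on $\mathcal S(\tau_d)$ at rate $\xi$ if and only if \eqref{free} is. In contrast, for every $D>0$ there is a scalar system with two controllable modes for which \eqref{free} is stabilizable on $\mathcal S(0)$ at every rate, while \eqref{sys} is not stabilizable on $\mathcal S(\tau_d)$ for any $\tau_d\le D$.
\end{theorem}

\subsection{Stability Under \eqref{Uavg} and the Optimal Tolerance}

\begin{theorem}\label{th3}
Let $\bar H$ be Hurwitz, $g=\int_0^\infty|e^{\bar Hs}|ds$, and $\Gamma=\int_0^D|e^{\bar As}|ds$. If
\begin{equation}\label{sg}
\epsilon\Big[(1+|\bar K|)\,g\,\big(1+|\bar B\bar K|\Gamma\big)+|\bar K|\Gamma\Big]<1,
\end{equation}
then for every $\tau_d\ge0$ the closed loop \eqref{sys}, \eqref{Uavg} satisfies \eqref{ues} on $\mathcal S(\tau_d)$, with $\rho,\xi>0$ independent of $\tau_d$.
\end{theorem}

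To compare \eqref{sg} with what any controller can achieve, define $\epsilon_{\rm opt}(D,\tau_d)$ as the supremum of the numbers $\epsilon'$ such that \eqref{sys} is stabilizable on $\mathcal S(\tau_d)$ for every finite family of modes with $\epsilon\le\epsilon'$. The controller may depend on the family.

\begin{theorem}\label{th4}
Let $(\bar A,\bar B)$ be stabilizable. Let $\alpha$ be the largest real part of an eigenvalue of $\bar A$, and let $r$ be the size of the largest Jordan block among the eigenvalues with real part $\alpha$. There are $c_1,c_2>0$, depending only on $(\bar A,\bar B)$, such that $c_1\psi\le\epsilon_{\rm opt}(D,\tau_d)\le c_2\psi$ for all $D>0$ and $\tau_d\ge0$, where
\begin{equation}\label{psi}
\psi=\begin{cases}
1,&\tau_d>D\ \text{ or }\ \alpha<0,\\[3pt]
(1+D)^{1-r}e^{-\alpha D},&\tau_d\le D,\ \alpha>0,\\[3pt]
(1+D)^{-r}\Big(1+\ln\dfrac{1+D}{1+D-\tau_d}\Big)^r,&\tau_d\le D,\ \alpha=0 .
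\end{cases}
\end{equation}
The lower bound is attained by \eqref{Uc} if $\tau_d>D$, by \eqref{Uavg} if $\tau_d\le D$ and $\alpha\ne0$, and by one of \eqref{Uavg}, \eqref{Ucur} in the remaining case.
\end{theorem}

Thus, for an exponentially unstable $\bar A$, raising the dwell time from $0$ to $D$ changes the tolerance by at most a constant factor. As soon as $\tau_d$ exceeds $D$, the tolerance jumps from an exponentially small value to order one. Theorem~\ref{th4} concerns the worst family within a given radius, so particular families with larger differences may still be stabilizable.

\subsection{Proofs of Theorems~\ref{th1} and~\ref{th2}}
Both proofs rest on Lemma~\ref{lem1}, which shows that within one dwell interval the delayed plant can rejoin any delay-free trajectory of the active mode that starts from the same state. In this subsection and the next, $c$ denotes constants that do not depend on $\sigma$, $k$, $t$, the initial data, or $d$.

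\begin{lemma}[Recovery of a delay-free trajectory]\label{lem1}
Let $\sigma=i$ on $[t_k,t_{k+1})$, where $t_{k+1}-t_k\ge D+h$. Let $u\in L^2_{\rm loc}$, and let $x$ solve $\dot x=A_ix+B_iu$ on $[t_k,\infty)$ with $x(t_k)=X(t_k)$. Put $Z(t)=P(t)-x(t+D)$ and, with any gain $K_i$, apply
\begin{equation}\label{Ugen}
U(t)=u(t+D)+K_iZ(t)+C_i(t-t_k)Z(t_k),\qquad t\in[t_k,t_{k+1}).
\end{equation}
Then
\begin{gather}
U(t)=u(t+D)\ \text{ for }t_k+h\le t<t_{k+1},\qquad X(t)=x(t)\ \text{ for }t_k+D+h\le t\le t_{k+1},\label{rec}\\
\Omega(t)\le c\big(\Omega(t_k)+\|u\|_{L^2[t_k,t_k+2D+h]}\big)\ \text{ for }t_k\le t\le t_k+D+h.\label{trans}
\end{gather}
\end{lemma}

\begin{proof}
Since $x(t_k)=X(t_k)$, variation of constants gives
\begin{equation}\label{Z0}
Z(t_k)=\int_{t_k-D}^{t_k}e^{A_i(t_k-\theta)}B_i\big(U(\theta)-u(\theta+D)\big)d\theta .
\end{equation}
Hence $Z(t_k)$ lies in the controllable subspace of $(A_i,B_i)$. This is also the controllable subspace of $(H_i,B_i)$, and so it is the range of $G_i$. Therefore $G_iG_i^+Z(t_k)=Z(t_k)$. By \eqref{Pdot} and \eqref{Ugen}, $\dot Z=H_iZ+B_iC_i(t-t_k)Z(t_k)$, so that
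\[
Z(t_k+h)=e^{H_ih}(I-G_iG_i^+)Z(t_k)=0 .
\]
Thus $Z=0$ on $[t_k+h,t_{k+1})$, which gives the first identity in \eqref{rec}. If $t_k+D+h\le t\le t_{k+1}$, there is no switching in $(t-D,t)$, and $X(t)=P(t-D)=x(t)$.

Finally, $|Z(t)|\le c|Z(t_k)|$ on $[t_k,t_{k+1})$. By \eqref{Ugen} and \eqref{Z0}, the norm $\|U\|_{L^2[t_k-D,t_k+D+h]}$ is bounded by the right-hand side of \eqref{trans}. Variation of constants in \eqref{sys} gives the same bound for $|X(t)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Constant signals belong to $\mathcal S(\tau_d)$, and so do the shifted signals $\sigma(t_j+\cdot)$. Hence \eqref{nominal} implies
\begin{equation}\label{shift}
|e^{H_is}|\le Me^{-\xi s}\quad(s\ge0),\qquad|\Phi_\sigma(t_k,t_j)|\le Me^{-\xi(t_k-t_j)}\quad(j\le k).
\end{equation}
Law \eqref{Uc} is \eqref{Ugen} with $x(t)=e^{H_i(t-t_k)}X(t_k)$ and $u=K_ix$. For $d=0$, \eqref{exact} follows from \eqref{rec} by induction on $k$.

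It remains to prove \eqref{iss}, which contains \eqref{ues}. By causality it suffices to prove it for bounded $d$, with $\bar d=\sup_{s\ge0}|d(s)|$ in the last term. By linearity, the solution between $t_k$ and $t_{k+1}$ is the sum of two parts: the undisturbed solution with the actual data at $t_k$, and the disturbed solution with zero data at $t_k$. For the second part the correction term vanishes, and
\[
\dot P=H_iP+e^{A_iD}d,\qquad U=K_iP,\qquad
X(t)=P(t-D)+\int_{\max\{t_k,t-D\}}^te^{A_i(t-s)}d(s)\,ds,
\]
where $P$ is taken to be zero up to time $t_k$. Since $H_i$ is Hurwitz, this part contributes at most $c\bar d$ to $\Omega$. Applying Lemma~\ref{lem1} to the first part, we obtain
\begin{align}
\Omega(t)&\le c\,\Omega(t_k)+c\bar d,&&t_k\le t\le t_k+D+h,\label{a}\\
\Omega(t)&\le ce^{-\xi(t-t_k)}|X(t_k)|+c\bar d,&&t_k+D+h\le t\le t_{k+1},\label{b}
\end{align}
and $X(t_{k+1})=\Phi_\sigma(t_{k+1},t_k)X(t_k)+q_k$ with $|q_k|\le c\bar d$. Iterating the last relation and using \eqref{shift} gives
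\[
|X(t_k)|\le Me^{-\xi t_k}|X_0|+\frac{Mc\bar d}{1-e^{-\xi\tau_d}} .
\]
With \eqref{b}, this proves \eqref{iss} for $t_k+D+h\le t\le t_{k+1}$, and in particular at every switching instant. Then \eqref{a} proves it on the remaining intervals, whose length is $D+h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Suppose that a causal controller achieves \eqref{ues}. Run it with $U_0=0$ and $X_0=x(0)$, and put $u(t)=U(t-D)$. This is a causal controller for \eqref{free}, and $|x(t)|+\|u\|_{L^2[t,t+D]}=\Omega(t)$. Covering $[t,t+1]$ by $\lceil1/D\rceil$ intervals of length $D$ gives \eqref{uesfree}.

Conversely, suppose that a causal controller achieves \eqref{uesfree}, and let $h=\tau_d-D$. Define $\sigma^k(t)=\sigma(\min\{t,t_k\})$. This signal belongs to $\mathcal S(\tau_d)$ and is known at time $t_k$. Let $(x^k,u^k)$ be the delay-free closed-loop response to $\sigma^k$ from $X_0$. Since $\sigma^k=\sigma^{k+1}$ on $[0,t_{k+1})$, causality gives $x^k(t_{k+1})=x^{k+1}(t_{k+1})$.

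On $[t_k,t_{k+1})$ apply \eqref{Ugen} with $(x,u)=(x^k,u^k)$ and $K_i=0$. This defines a causal controller for \eqref{sys}. By \eqref{rec} and induction, $X(t_k)=x^k(t_k)$ for all $k$, so Lemma~\ref{lem1} applies on every interval. For $t_k+D+h\le t\le t_{k+1}$ it gives
\[
\Omega(t)=|x^k(t)|+\|u^k\|_{L^2[t,t+D]}\le ce^{-\xi t}|X_0| .
\]
In particular, $\Omega(t_k)\le ce^{-\xi t_k}\Omega(0)$ for all $k\ge0$. Estimates \eqref{trans} and \eqref{uesfree} then give \eqref{ues} on the remaining intervals.

For the last assertion, let $a>0$ and $0<\delta<1$, and consider
\begin{equation}\label{scalar}
\dot X(t)=aX(t)+b_{\sigma(t)}U(t-D),\qquad b_\pm=1\pm\delta .
\end{equation}
Without delay, $u=-(a+\xi)x/(1-\delta)$ gives the rate $\xi$ for all switching signals. With delay, take any causal controller and suppose that $\sigma$ has been chosen on $[0,kD)$. This fixes $X(kD)$ and the input that reaches the plant during $[kD,(k+1)D)$. Holding mode $\pm$ on that interval leads to the final state $X^\pm=e^{aD}X(kD)+(1\pm\delta)v$, with the same $v$ for both signs. Hence
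\[
(1+\delta)X^--(1-\delta)X^+=2\delta e^{aD}X(kD),
\]
and so $\max|X^\pm|\ge\delta e^{aD}|X(kD)|$. If $\delta\ge e^{-aD}$, choosing the maximizing mode at each step yields $\sigma\in\mathcal S(D)$ along which $|X(kD)|\ge|X_0|$ for all $k$. Since $\mathcal S(D)\subset\mathcal S(\tau_d)$ for $\tau_d\le D$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}
We express the prediction error through the deviation of the plant from the average system, and then close a small-gain loop in a weighted supremum norm, as is done for delay perturbations in \cite{KK1}.

\begin{proof}
Write \eqref{sys} as $\dot X(t)=\bar AX(t)+\bar BU(t-D)+w(t)$, where $|w(t)|\le\epsilon(|X(t)|+|U(t-D)|)$. On $[0,D]$ only the initial input acts, so
\begin{equation}\label{init}
\max_{[0,D]}|X|+\int_0^D|w(s)|ds\le c\,\Omega(0).
\end{equation}
By variation of constants on $[t+\tau,t+D]$, the bracket in \eqref{Uavg} equals $X(t+D)-\int_{t+\tau}^{t+D}e^{\bar A(t+D-s)}w(s)ds$. Therefore, for $t\ge D$,
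\begin{equation}\label{target}
U(t-D)=\bar K\big(X(t)-E(t)\big),\quad
\dot X=\bar HX-\bar B\bar KE+w,\quad
E(t)=\int_0^{D-\tau(t-D)}e^{\bar As}w(t-s)\,ds .
\end{equation}
Let $g_\xi$ and $\Gamma_\xi$ be defined as $g$ and $\Gamma$, with an extra factor $e^{\xi s}$ in the integrands. Choose $\xi>0$ so small that $\bar H+\xi I$ is Hurwitz and the left-hand side of \eqref{sg}, evaluated with $g_\xi,\Gamma_\xi$, is a number $\vartheta<1$. For $T>D$ put $\|f\|=\sup_{D\le t\le T}e^{\xi t}|f(t)|$, which is finite for $f=X,E,w$. From \eqref{init} and \eqref{target},
\begin{align*}
\|E\|&\le\Gamma_\xi\|w\|+c\,\Omega(0),\\
\|X\|&\le g_\xi\big(\|w\|+|\bar B\bar K|\,\|E\|\big)+c\,\Omega(0),\\
\|w\|&\le\epsilon\big((1+|\bar K|)\|X\|+|\bar K|\,\|E\|\big).
\end{align*}
In the first line, the values of $w$ on $[0,D]$ enter only for $t\le2D$ and are absorbed by \eqref{init}. Substitution gives $\|w\|\le\vartheta\|w\|+c\,\Omega(0)$. Hence $\|X\|+\|E\|\le c\,\Omega(0)$, with $c$ independent of $T$ and $\tau_d$. The first identity in \eqref{target} and \eqref{init} now give \eqref{ues}.
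\end{proof}

\subsection{Proof of Theorem~\ref{th4}}
Three lemmas are needed. Lemma~\ref{lem2} analyzes \eqref{Ucur} and supplies the logarithmic factor in the lower bound. Lemmas~\ref{lem3} and~\ref{lem4} give two obstructions to stabilization, which supply the upper bound.

Fix $\bar K$ with $\bar H$ Hurwitz. A quadratic Lyapunov function of $\bar H$ provides $\epsilon_0,M_0,\beta_0>0$, depending only on $\bar A,\bar B,\bar K$, such that the transition matrix $\Psi_\sigma$ of $\dot x=(A_\sigma+B_\sigma\bar K)x$ satisfies
\begin{equation}\label{common}
|\Psi_\sigma(t,s)|\le M_0e^{-\beta_0(t-s)},\qquad t\ge s\ge0,\quad\sigma\in\mathcal S(0),\quad\epsilon\le\epsilon_0 .
\end{equation}

\begin{lemma}[Stability under the current-mode predictor]\label{lem2}
Let $M_D=\max_i\max_{0\le s\le D}|e^{A_is}|$. There is $\kappa>0$, depending only on $\bar A,\bar B,\bar K$, such that if
\begin{equation}\label{curcond}
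D/2\le\tau_d\le D,\qquad\epsilon M_D(1+D-\tau_d)\le\kappa,
\end{equation}
then the closed loop \eqref{sys}, \eqref{Ucur} satisfies \eqref{ues} on $\mathcal S(\tau_d)$ for some $\rho,\xi>0$.
\end{lemma}

\begin{proof}
The predictor decays between switchings and jumps at them, so we estimate a weighted sum of the jumps. Set
\[
b=\frac{4M_0(1+|\bar K|)}{\beta_0},\qquad
\kappa=\min\Big\{\epsilon_0,\frac1{4e(1+b)}\Big\},\qquad
\xi=\min\Big\{\frac{\beta_0}2,\frac1D\Big\}.
\]
Since $M_D\ge1$, we have $\epsilon\le\epsilon_0$. The constants $c$ in this proof may depend on $D$ and on the modes.

Let $i_k=\sigma(t_k)$. Let $X^k$ solve $\dot X^k(s)=A_{i_k}X^k(s)+B_{i_k}U(s-D)$ for $s\ge t_k$, with $X^k(t_k)=X(t_k)$ and with the actual input $U$. Then
\begin{equation}\label{forecast}
X(t)=X^k(t),\qquad P(t)=X^k(t+D),\qquad t\in[t_k,t_{k+1}).
\end{equation}
For $k\ge1$ put $E^k=X^k-X^{k-1}$ and $a_k=\max_{[t_k,t_k+D]}|E^k|$. We have $E^k(t_k)=0$ and
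\[
\dot E^k(s)=A_{i_k}E^k(s)+(A_{i_k}-A_{i_{k-1}})X^{k-1}(s)+(B_{i_k}-B_{i_{k-1}})U(s-D).
\]
Consequently,
\begin{equation}\label{ak}
a_k\le2\epsilon M_D\int_{t_k}^{t_k+D}\big(|X^{k-1}(s)|+|U(s-D)|\big)ds .
\end{equation}
The jump of $P$ at $t_k$ is $E^k(t_k+D)$. By \eqref{Pdot} and \eqref{common},
\begin{equation}\label{Pbound}
e^{\xi t}|P(t)|\le M_0e^{-\beta_0t/2}|P(0)|+M_0\sum_{k\ge1,\ t_k\le t}e^{-\beta_0(t-t_k)/2}e^{\xi t_k}a_k .
\end{equation}

Consider \eqref{ak} for $k=1$. For $s\ge D$ the integrand is at most $(1+|\bar K|)M_0e^{-\beta_0(s-D)}|P(0)|$. Values $s<D$ occur only if $t_1<D$, and they contribute at most $c\,\Omega(0)$. Thus $e^{\xi t_1}a_1\le c\,\Omega(0)$.

Now let $k\ge2$ and $s\in[t_k,t_k+D)$. Since $2\tau_d\ge D$, we have $s-D\in[t_{k-2},t_k)$. By \eqref{forecast}, $X^{k-1}(s)=P(s-D)$ if $s\ge t_{k-1}+D$, and $X^{k-1}(s)=P(s-D)+E^{k-1}(s)$ otherwise. The second case occurs only if $t_k<t_{k-1}+D$, and then on an interval of length at most $D-\tau_d$. As $e^{\xi D}\le e$, \eqref{ak} gives
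\[
e^{\xi t_k}a_k\le2e\,\epsilon M_D\Big[(1+|\bar K|)\int_{t_k-D}^{t_k}e^{\xi\theta}|P(\theta)|d\theta+(D-\tau_d)e^{\xi t_{k-1}}a_{k-1}\Big].
\]
For $t_l<\infty$ let $\Sigma_l=\sum_{k=1}^le^{\xi t_k}a_k$. Each point lies in at most two of the intervals $[t_k-D,t_k)$. Also, by \eqref{Pbound}, $\int_0^{t_l}e^{\xi\theta}|P(\theta)|d\theta\le(2M_0/\beta_0)(|P(0)|+\Sigma_l)$. Summing over $k$, we find
\[
\Sigma_l\le c\,\Omega(0)+2e\,\epsilon M_D(b+D-\tau_d)\Sigma_l\le c\,\Omega(0)+\tfrac12\Sigma_l .
\]
Hence $\Sigma_l\le c\,\Omega(0)$ for all $l$, and \eqref{Pbound} gives $|P(t)|+|U(t)|\le ce^{-\xi t}\Omega(0)$ for $t\ge0$. For $t\ge D$, \eqref{forecast} yields $X(t)=P(t-D)+\sum_{t-D<t_k\le t}E^k(t)$, so $X$ obeys the same bound. On $[0,D]$ we have $|X|\le c\,\Omega(0)$.
\end{proof}

\begin{lemma}[Obstruction from two similar modes]\label{lem3}
Let $(A,B)$ be any pair with $|e^{AD}|>1$. There are two modes $(A_\pm,B_\pm)$ with
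\begin{equation}\label{simdist}
|A_\pm-A|\le\frac{2|A|}{|e^{AD}|-1},\qquad|B_\pm-B|\le\frac{|B|}{|e^{AD}|-1},
\end{equation}
for which \eqref{sys} is not stabilizable on $\mathcal S(\tau_d)$ for any $\tau_d\le D$.
\end{lemma}

\begin{proof}
We take as modes the same plant in two coordinate systems, which lets us eliminate the input. Let $\delta=1/|e^{AD}|<1$, and choose real unit vectors $y,v$ with $y^\top e^{AD}v=|e^{AD}|$. Put
\[
V_\pm=I\pm\delta vy^\top,\qquad A_\pm=V_\pm^{-1}AV_\pm,\qquad B_\pm=V_\pm^{-1}B .
\]
Then $A_\pm-A=\pm\delta V_\pm^{-1}(Avy^\top-vy^\top A)$ and $B_\pm-B=\mp\delta V_\pm^{-1}vy^\top B$. Since $|V_\pm^{-1}|\le1/(1-\delta)$, \eqref{simdist} follows.

Take any causal controller and $X_0=y$. Suppose that $\sigma$ has been chosen on $[0,kD)$, which fixes $X(kD)$ and the input on $[-D,kD)$. Let $X^\pm$ be the state at time $(k+1)D$ when mode $\pm$ is held on $[kD,(k+1)D)$. Then
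\[
V_\pm X^\pm=e^{AD}V_\pm X(kD)+\int_{(k-1)D}^{kD}e^{A(kD-\theta)}BU(\theta)\,d\theta .
\]
Subtracting the two identities and multiplying by $y^\top$ gives
\[
(1+\delta y^\top v)\,y^\top X^+-(1-\delta y^\top v)\,y^\top X^-=2y^\top X(kD).
\]
The numbers $1\pm\delta y^\top v$ are positive and sum to $2$. Hence $\max|y^\top X^\pm|\ge|y^\top X(kD)|$. Choosing the maximizing mode at each step yields $\sigma\in\mathcal S(D)$ with $|X(kD)|\ge1$ for all $k$.
\end{proof}

\begin{lemma}[Obstruction from uncertain switching instants]\label{lem4}
Let $L,T>0$ satisfy $T\ge\tau_d$ and $T+2L\le D$. Suppose that \eqref{sys} is stabilizable on $\mathcal S(\tau_d)$. Then for any two modes, labeled $1$ and $2$, the matrix
\begin{equation}\label{Pi}
\Pi=Fe^{A_2T}Fe^{A_1T},\qquad F=\tfrac12\big(e^{A_2L}-e^{A_1L}\big),
\end{equation}
has spectral radius less than one.
\end{lemma}

\begin{proof}
We let each switching occur at one of two instants, and take an alternating average of the resulting solutions. Put $s_k=k(T+L)$. Let $i_k=1$ for odd $k$ and $i_k=2$ for even $k$. Given $\omega_1,\omega_2,\ldots\in\{1,2\}$, define
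\[
\sigma=i_k\ \text{ on }[s_{k-1},s_k-L),\qquad\sigma=\omega_k\ \text{ on }[s_k-L,s_k),\qquad k\ge1 .
\]
Since $\omega_k$ equals $i_k$ or $i_{k+1}$, every constant-mode interval has length at least $T$, and $\sigma\in\mathcal S(\tau_d)$.

Apply a stabilizing controller with $U_0=0$ and any $X_0$. By causality, $X(s_k)$ depends only on $\omega_1,\dots,\omega_k$. Moreover,
\begin{equation}\label{rec2}
X(s_k)=e^{A_{\omega_k}L}e^{A_{i_k}T}X(s_{k-1})+f_k,
\end{equation}
where $f_k$ is determined by $\omega_k$ and the values of $U$ before time $s_k-D$. We have $f_1=0$, because $s_1<D$. For $k\ge2$ we have $s_k-D\le s_{k-1}-L$, so $f_k$ does not depend on $\omega_{k-1}$. Define
\[
z_k=2^{-k}\sum_{\omega_1,\dots,\omega_k}(-1)^{\omega_1+\dots+\omega_k}X(s_k),\qquad z_0=X_0 .
\]
When \eqref{rec2} is substituted, the terms $f_k$ cancel in the sum over $\omega_{k-1}$. What remains is $z_k=Fe^{A_{i_k}T}z_{k-1}$, and thus $z_{2k}=\Pi^kX_0$. By \eqref{ues}, $|z_k|\le\rho e^{-\xi s_k}|X_0|$. Hence $\Pi^k\to0$.
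\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
In this proof, $c$ and $c_0$ depend only on $\bar A$, $\bar B$, and the fixed gain $\bar K$. The Jordan form of $\bar A$ gives
\begin{equation}\label{jordan}
c^{-1}(1+s)^{r-1}e^{\alpha s}\le|e^{\bar As}|\le c(1+s)^{r-1}e^{\alpha s},\qquad s\ge0 .
\end{equation}
For $\tau_d\le D$ write $R=(1+D)/(1+D-\tau_d)\in[1,1+D]$ and $\Lambda=1+\ln R$.

\emph{Step 1: lower bound when $\tau_d>D$ or $\alpha\ne0$.} If $\tau_d>D$, Theorem~\ref{th1} with $K_i=\bar K$ and \eqref{common} give $\epsilon_{\rm opt}\ge\epsilon_0$. For every $\tau_d$, Theorem~\ref{th3} gives $\epsilon_{\rm opt}\ge c^{-1}/(1+\Gamma)$. By \eqref{jordan}, $\Gamma\le c$ if $\alpha<0$, and $\Gamma\le c(1+D)^{r-1}e^{\alpha D}$ if $\alpha>0$.

\emph{Step 2: lower bound when $\tau_d\le D$ and $\alpha=0$.} Choose $R_0\ge e$ such that $(\ln z)/(4\sqrt z)\le\kappa$ for all $z\ge R_0$. If $R\le R_0$, then $\Lambda$ is bounded, and Theorem~\ref{th3} suffices because $\Gamma\le c(1+D)^r$.

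Let $R>R_0$. Then $\tau_d=(1+D)(1-1/R)>D/2$. Put $\gamma=(\ln R)/(4(1+D))$, which lies in $(0,1]$. From \eqref{jordan} and $(\gamma(1+s))^{r-1}\le(r-1)!\,e^{\gamma(1+s)}$ we get $|e^{\bar As}|\le c_0\gamma^{1-r}e^{\gamma s}$ for $s\ge0$. If $\epsilon\le\gamma^r/c_0$, Gronwall's inequality gives
\[
|e^{A_is}|\le c_0\gamma^{1-r}e^{(\gamma+c_0\gamma^{1-r}\epsilon)s}\le c_0\gamma^{1-r}e^{2\gamma s}.
\]
Thus $M_D\le c_0\gamma^{1-r}\sqrt R$, and
\[
\epsilon M_D(1+D-\tau_d)\le\gamma\sqrt R\,\frac{1+D}R=\frac{\ln R}{4\sqrt R}\le\kappa .
\]
By Lemma~\ref{lem2}, $\epsilon_{\rm opt}\ge\gamma^r/c_0$. This is at least $8^{-r}\psi/c_0$, since $\ln R\ge\Lambda/2$.

\emph{Step 3: upper bound when $\tau_d>D$ or $\alpha\ne0$.} The single mode $(0,0)$ is not stabilizable, so $\epsilon_{\rm opt}\le\max\{|\bar A|,|\bar B|\}$ always holds. This proves the upper bound in the first line of \eqref{psi}. It also proves it in the other two lines on any bounded range of $D$, where $\psi$ is bounded below. If $\alpha>0$, $\tau_d\le D$, and $D$ is so large that $|e^{\bar AD}|\ge2$, then Lemma~\ref{lem3} and \eqref{jordan} give $\epsilon_{\rm opt}\le c/|e^{\bar AD}|\le c\psi$.

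\emph{Step 4: upper bound when $\tau_d\le D$ and $\alpha=0$.} By Step~3 we may assume $D\ge1$. Let $v_1,\dots,v_r$ be a Jordan chain of $\bar A$ for an eigenvalue $\lambda$ with zero real part, so that $\bar Av_1=\lambda v_1$ and $\bar Av_j=\lambda v_j+v_{j-1}$ for $j\ge2$. There is a real matrix $J$ with $Jv_1=v_r$ and $Jv_j=0$ for $j\ge2$. Indeed, the chain can be taken real if $\lambda=0$, and otherwise the chain and its conjugate together are linearly independent. The complex span $\mathcal V$ of the chain is invariant under $\bar A+\eta J$ for $\eta>0$. In the basis $v_1,\dots,v_r$, the restriction to $\mathcal V$ is
\[
\lambda I+N_\eta,\qquad N_\eta=N+\eta Y,
\]
where $N$ has ones on the superdiagonal and zeros elsewhere, and $Y$ has a single nonzero entry, equal to one, in position $(r,1)$. The characteristic polynomial of $N_\eta$ is $z^r-\eta$, and $(N_\eta^{rk-1})_{1r}=\eta^{k-1}$ for all integers $k\ge1$.

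Suppose first that $D-\tau_d<1$. Then $R>(1+D)/2$, so $\Lambda\ge\ln(1+D)$. Take $\eta=(r\ln(1+D)/D)^r$ and $A=\bar A+\eta J$. Then $\eta\le r^r$, so $|A|\le c$. Also, $A$ has the eigenvalue $\lambda+\eta^{1/r}$, so $|e^{AD}|\ge(1+D)^r\ge2$. Lemma~\ref{lem3}, applied to $(A,\bar B)$, gives a family that is not stabilizable and has
\[
\epsilon\le\eta|J|+c(1+D)^{-r}\le c\psi .
\]

Suppose now that $D-\tau_d\ge1$. Choose
\[
T=\max\{\tau_d,D/2\},\qquad L=\frac{D-T}2,\qquad k=\lceil\ln(16R)\rceil,\qquad\eta=\Big(\frac{erk}T\Big)^r .
\]
Then $L\ge(D-\tau_d)/4\ge(1+D-\tau_d)/8$, and hence $2T/L\le16R\le e^k$. Take the modes $(A_1,B_1)=(\bar A+\eta J,\bar B)$ and $(A_2,B_2)=(\bar A+2\eta J,\bar B)$. Comparing power series entrywise,
\[
e^{N_{2\eta}T}\ge e^{N_\eta T}\ge0,\qquad e^{N_{2\eta}L}-e^{N_\eta L}\ge\eta LY .
\]
Therefore the restriction of $\Pi$ in \eqref{Pi} to $\mathcal V$ is the unimodular number $e^{2\lambda(T+L)}$ times a matrix that dominates $(\frac12\eta LYe^{N_\eta T})^2$ entrywise. The matrix $\frac12\eta LYe^{N_\eta T}$ has rank one, and its nonzero eigenvalue is
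\[
\tfrac12\eta L\,(e^{N_\eta T})_{1r}\ge\frac L{2T}\,\frac{(\eta T^r)^k}{(rk-1)!}\ge\frac L{2T}\,e^{rk}\ge1 .
\]
The spectral radius is monotone on entrywise nonnegative matrices \cite[Section~8.1]{HJ}, so $\Pi$ has spectral radius at least one. By Lemma~\ref{lem4}, this family is not stabilizable. Since $k\le4\Lambda$ and $T\ge D/2$, it has
\[
\epsilon=2\eta|J|\le2|J|\Big(\frac{8er\Lambda}D\Big)^r\le c\psi .\qedhere
\]
\end{proof}

\section{Examples}\label{sec4}

\subsection{A Scalar System with an Exact Stabilizability Region}
For $a>0$ and $0<\delta<1$, system \eqref{scalar} is stabilizable on $\mathcal S(\tau_d)$ if and only if
\begin{equation}
\tau_d>D\qquad\text{or}\qquad\delta<e^{-aD}.
\end{equation}
Necessity, and sufficiency of $\tau_d>D$, follow from Theorem~\ref{th2} and its proof. If $\delta<e^{-aD}$, choose $h>0$ such that $\delta e^{aT}<1$ for $T=D+h$. Apply $U(kT+s)=-h^{-1}e^{a(D+s)}X(kT)$ for $0\le s<h$, and $U(kT+s)=0$ for $h\le s<T$. For $k\ge1$ this gives
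\[
X((k+1)T)=e^{aT}\Big(1-\frac1h\int_{kT+D}^{(k+1)T}b_{\sigma(s)}ds\Big)X(kT).
\]
Hence $|X((k+1)T)|\le\delta e^{aT}|X(kT)|$ for every switching signal, and \eqref{ues} follows. In this example a dwell time does not enlarge the stabilizability region at all until it exceeds the delay.

\subsection{The Three-Mode System of \cite{KB}}
The example in \cite{KB} has $D=1$, input matrices proportional to $(0,1)^\top$, and gains that place the eigenvalues of each $H_i$ at $-2$ and $-3$. With $(a_i,b_i)=(1,1)$, $(0.97,1.15)$, $(1.08,1.2)$ denoting the first rows of the $A_i$, this means that
\[
H_i=\begin{bmatrix}a_i&b_i\\-(a_i+2)(a_i+3)/b_i&-5-a_i\end{bmatrix}.
\]
The conditions computed there require $\tau_d>21.002$ and differences below $1.97\times10^{-11}$. These modes violate the second requirement, whatever the dwell time.

Let $W=\operatorname{diag}(3,1)$. The Frobenius norm of $W(H_i+2I)W^{-1}$ is less than $7.2$ for $i=1,2,3$. Since $e^{H_it}=e^{-2t}I+(e^{-2t}-e^{-3t})(H_i+2I)$, we obtain
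\[
e^{t/4}|We^{H_it}W^{-1}|\le8.2e^{-1.75t}-7.2e^{-2.75t}.
\]
The right-hand side is below $0.97$ at $t=1$ and decreases for $t\ge1$. Thus \eqref{nominal} holds with $\xi=1/4$ whenever $\tau_d\ge1$. By Theorem~\ref{th1}, law \eqref{Uc} with these gains stabilizes the system at rate $1/4$ for every $\tau_d>1$. We do not certify the value $\tau_d=0.9$ used in the simulations of \cite{KB}.

\section{Conclusions and Future Work}\label{sec5}
When the minimum dwell time exceeds the input delay, ignorance of the future switching costs nothing in decay rate, and no closeness of the modes is needed. When it does not, closeness is necessary in the worst case, and \eqref{psi} gives the order of the best tolerance over all causal controllers.

For $\tau_d\le D$, two questions remain. One is the value of the constants in Theorem~\ref{th4}. The other is an exact stabilizability test for a given family of modes, for which Lemma~\ref{lem4} provides only a necessary condition. For $\tau_d>D$, it would be useful to determine the smallest overshoot $\rho$ as $\tau_d$ decreases to $D$.

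\end{document}
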